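# A Central Limit Theorem for Random Fractional Assignment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal ratio of a random *fractional assignment problem*, together with its fluctuations. The edges of the complete bipartite graph on $n+n$ vertices receive mutually independent weights $c_{ij}\ge 0$ and $d_{ij}>0$. The $c_{ij}$ have a common continuous distribution with $\mathsf P(c\le x)=x^q(1+O(x^\eta))$ near $0$, where $q>0$ and $\eta>q/2$. The $d_{ij}$ have a common distribution with a finite exponential moment. Uniform and exponential weights are examples.

Let $\lambda^*$ be the minimum of $(\sum_X c_{ij})/(\sum_X d_{ij})$ over all assignments $X$. We prove that $n^{1/q}\lambda^*$ tends to a constant $\lambda_0$, and that $\sqrt n\,(n^{1/q}\lambda^*-\lambda_0)$ is asymptotically normal with positive variance. Both constants are expressed through one integral equation. The case $d\equiv1$ extends the recent central limit theorem for the linear assignment problem from $q=1$ to every $q>0$. The proof writes the Laplace transform of an optimal value as the volume of a convex body.

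**Key Words.** Fractional Programming, Random Assignment Problems, Parametric Programming, Central Limit Theorem, Mixed Volumes.

## 1 Introduction

Consider the complete bipartite graph whose two sides are copies of $\{1,\dots,n\}$. An *assignment* is a perfect matching of this graph. The fractional assignment problem asks for

$$(\mathbf{FAP}):\qquad \lambda^*=\min_X\ \frac{\sum_{(i,j)\in X}c_{ij}}{\sum_{(i,j)\in X}d_{ij}} .$$

Shigeno, Saruwatari and Matsui [15] compute $\lambda^*$ by shrinking an interval known to contain it. We ask where $\lambda^*$ lies when the weights are random, and how precisely it can be located before the weights are seen. The linear version of this question has a long history, but we know of no study of the ratio.

We assume that all weights are independent, that the $c_{ij}$ are copies of $c$, and that the $d_{ij}$ are copies of $d$, where:

**(A1)** $c\ge0$ has a continuous distribution function, and $\mathsf P(c\le x)=x^q(1+O(x^\eta))$ as $x\downarrow0$, for some $q>0$ and $\eta>q/2$.

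**(A2)** $d>0$, and $\mathsf E e^{ad}<\infty$ for some $a>0$.

For real $\lambda$ put $H_\lambda(x)=\mathsf E(x+\lambda d)_+^q$. With $H=H_\lambda$, we will show that exactly one distribution with finite moments of all orders satisfies

$$\mathsf P(V>x)=\exp\bigl(-\mathsf E H(x+V)\bigr)\qquad(x\in\mathbb R).\tag{1}$$

Let $W$ be the sum of two independent copies of $V$, and define

$$\beta=\mathsf E\int_{-\infty}^{W}x\,dH(x),\qquad \sigma^2=\operatorname{Var}W-\mathsf E\int_{-\infty}^{W}(W-x)^2\,dH(x).\tag{2}$$

As a function of $\lambda$, the number $\beta$ has a unique zero $\lambda_0$. Our main result (Theorem 10) is the convergence in distribution

$$\sqrt n\,\bigl(n^{1/q}\lambda^*-\lambda_0\bigr)\Rightarrow \mathcal N(0,\sigma^2/\delta^2),\qquad \delta=\mathsf E\bigl[d\,(W+\lambda_0d)_+^q\bigr].$$

Here $W$ and $\sigma^2$ are taken at $\lambda_0$, $W$ is independent of $d$, and $\sigma^2>0$. The main step is a central limit theorem for linear assignment problems with a general class of cost distributions (Theorem 8).

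Section 2 reviews the linear case. Section 3 derives an exact formula valid for every $n$. Section 4 finds the limit of the dual variables in this formula, and Section 5 proves the two limit theorems.

## 2 Previous works

The parametric approach [5, 15] replaces **FAP** by the linear problems

$$(\mathbf{FAP}(\lambda)):\qquad z(\lambda)=\min_X\sum_{(i,j)\in X}(c_{ij}-\lambda d_{ij}).$$

We use the following standard facts.

**Observation**

(1) *The function $z$ is concave and strictly decreasing, and its zero is $\lambda^*$.*

(2) *If $X^*$ is optimal to* **FAP**, *then $-\sum_{X^*}d_{ij}$ is a supergradient of $z$ at $\lambda^*$.*

For the linear problem with uniform or exponential costs, Mézard and Parisi [8] predicted the limit $\zeta(2)$, and Aldous [1, 2] proved it. Equation (1) is the Mézard–Parisi equation with a general $H$. For exponential costs, the exact mean was found in [7, 11]. Wästlund obtained the variance, which is asymptotic to $(4\zeta(2)-4\zeta(3))/n$ [19], and studied the moment generating function [21].

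The exponent $q$ is called the *pseudo-dimension*. Convergence of the scaled minimum matching cost was proved by Wästlund [20] for $q\ge1$ and by Larsson [6] for $q<1$. Salez [12] proved uniqueness in (1) for pure powers with $q>1$. Shkrob [16] recently computed the limiting free energy for every $q$.

Less is known about fluctuations. Cao [3] proved a central limit theorem for a diluted matching problem. For the assignment problem itself, asymptotic normality was proved in 2026 by Mordant [10], for uniform costs, using the exact density of the dual variables and the directed matrix-tree theorem. To our knowledge it has not been proved for any $q\ne1$.

These theorems do not settle **FAP** even for uniform weights. In that case $\lambda^*$ has order $1/n$. The density of $c-\lambda d$ then varies on the same scale as the costs of the chosen edges, so the auxiliary problem is described by no pure power.

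Our proof takes a different route. It borrows the idea of Vitale [18], who expressed an expected absolute determinant as the volume of an averaged segment. We average simplices instead. The resulting bodies are the max-zonoids of Molchanov [9]. Lemmas 6 and 7 follow the usual two-sided comparison for optimal values of stochastic programs [14], and the positivity of the variance uses the method of Chatterjee [4].

## 3 Basic ideas

Up to Theorem 8 we study a linear problem. Let the costs $w_{ij}$ be independent with distribution function $F_n$, and let $Z=\min_X\sum_Xw_{ij}$. We assume the following for some $\gamma\in(0,1]$ and $\varepsilon>0$.

**(H1)** The function $H\ge0$ is continuous, nondecreasing, and strictly increasing where it is positive. Moreover $H(x)=O(e^{\gamma x})$ as $x\to-\infty$, and $x^\gamma\le H(x)\le x^{1/\gamma}$ for all large $x$.

**(H2)** $F_n$ is continuous, and $|nF_n(x)-H(x)|\le Kn^{-1/2-\varepsilon}\min\{1,e^{\gamma x}\}$ for $x\le n^\varepsilon$.

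Throughout, $K$ and $\kappa$ denote positive constants independent of $n$, whose values may change. In estimates, $n$ is sufficiently large.

Put $H_n=-n\log(1-F_n)$. We may take $\varepsilon\le\gamma/6$. Then (H2) also holds with $H_n$ in place of $nF_n$, since $0\le H_n-nF_n\le nF_n^2$ when $F_n\le1/2$.

For $a\in\mathbb R^n_+$ let $\Delta(a)=\operatorname{conv}\{0,a_1e_1,\dots,a_ne_n\}$. Recall that the *mixed volume* $\operatorname{MV}$ of $n$ compact convex sets is the symmetric function satisfying

$$\operatorname{vol}\Bigl(\sum_k p_kM_k\Bigr)=\sum_{k_1,\dots,k_n}p_{k_1}\cdots p_{k_n}\operatorname{MV}(M_{k_1},\dots,M_{k_n})\qquad(p_k\ge0).\tag{3}$$

It is continuous, monotone and positively homogeneous in each argument [13, Section 5.1]. The next fact is elementary, and we claim no novelty for it.

**Lemma 1** *If a nonnegative matrix $(a_{ij})$ has rows $a^1,\dots,a^n$, then*
$$n!\operatorname{MV}(\Delta(a^1),\dots,\Delta(a^n))=\max_X\prod_{(i,j)\in X}a_{ij}.$$

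**Proof.** By continuity we may assume $a_{ij}>0$. For $(i,j)\in X$, the simplex $\Delta(a^i)$ contains the segment $[0,a_{ij}e_j]$. These $n$ segments have mixed volume $\prod_Xa_{ij}/n!$, which proves "$\ge$".

Assignment duality, applied to $\log a_{ij}$, gives positive vectors $x,y$ with $a_{ij}\le x_iy_j$ and with $\prod x_i\prod y_j$ equal to the maximum. Since $\Delta(a^i)\subseteq x_i\Delta(y)$ and $n!\operatorname{vol}\Delta(y)=\prod y_j$, we get "$\le$". //

Given dual variables $v\in\mathbb R^n$ for the columns, let $U=U(v)=\min_j(w_{1j}-v_j)$ be the least reduced cost in one row. Its distribution is given by

$$S(u):=\mathsf P(U>u)=e^{-A(u)},\qquad A(u)=\frac1n\sum_jH_n(u+v_j).$$

Probabilities and expectations involving $U$ always refer to this one row, with $v$ fixed. For $0<t<\gamma$ and a positive vector $\mathbf b=(b_j)$ with average $\bar b$, define

$$r=\max_{v\in\mathbb R^n}\frac{n^{-1}\sum_jb_je^{tv_j}}{\mathsf Ee^{-tU(v)}},\qquad \Gamma=\frac{n(r-\bar b)}t.\tag{4}$$

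The following identity replaces the $n^2$ costs by $n$ exponential variables.

**Lemma 2** *The maximum in (4) is attained. If $b_1,\dots,b_n$ are independent exponential variables of mean $1$, then $\mathsf Ee^{-tZ}=\mathsf Ee^{-t\Gamma}$.*

**Proof.** Put $a_{ij}=e^{-tw_{ij}}$, which has finite mean. Let $M\subseteq\mathbb R^n_+$ be the convex body with support function
$$h(y)=\mathsf E\max\{0,a_{11}y_1,\dots,a_{1n}y_n\}.$$
If a row takes finitely many values, then $M$ is the corresponding Minkowski average of simplices. In that case (3) and Lemma 1 give
$$\mathsf E\max_X\prod_Xa_{ij}=n!\operatorname{vol}M.$$
Approximating the entries from below extends this to our distribution, by monotone convergence and continuity of volume.

The gauge of $M$ at a positive vector $\mathbf b$ is $\|\mathbf b\|=\max\langle \mathbf b,y\rangle/h(y)$, taken over nonzero $y\ge0$. At a point with $y_j=0$, the right derivative of $h$ in $y_j$ is $0$, while that of the numerator is $b_j$. So every maximizer is positive. Writing $y_j=e^{tv_j}$ shows that (4) is attained and that $\|\mathbf b\|=nr$. Therefore

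$$\mathsf Ee^{-tZ}=n!\operatorname{vol}M=\int_{\mathbb R^n_+}e^{-\|\mathbf b\|}\,d\mathbf b=\mathsf Ee^{n\bar b-nr}.\qquad //$$

From now on we fix $s>0$ and set $t=s/\sqrt n$ and $L=(\log n)^{2/\gamma}$. We record two simple bounds.

First, the choice $v=0$ in (4), together with $\mathsf P(U(0)\le u)\le H_n(u)$, gives

$$r\ge \bar b/(1+Kt).\tag{5}$$

Second, put

$$Q=\frac{1-\mathsf Ee^{-tU}}t=\int_{\mathbb R}e^{-tu}\bigl(S(u)-1_{u<0}\bigr)\,du,$$

and let $Q_L$ be the same integral over $[-L,L]$. If $\max_j|v_j|\le L/2$, then $1-S(u)\le A(u)\le Ke^{\gamma u/2}$ for $u\le-L$. In that case

$$-1/n\le Q-Q_L\le S(L)/t.\tag{6}$$

## 4 Limit of the dual variables

Let $B$ be exponential with mean $1$, and let $\mu$ be its law. Let $\mu_n$ be the empirical law of $b_1,\dots,b_n$, and put $\alpha_n(b)=\sqrt n\,(\mu_n-\mu)((0,b])$.

Consider a sequence of vectors $\mathbf b$, one for each $n$, each with distinct coordinates. We call it *regular* if $\alpha_n$ converges uniformly to a continuous function $\alpha$, and

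$$|\alpha_n(b)|\le K\min\{b^{1/4},e^{-b/4}\}.\tag{7}$$

By the Chibisov–O'Reilly theorem, the uniform empirical process divided by $(x(1-x))^{1/4}$ converges weakly, in the supremum norm, to a Brownian bridge divided by the same weight. By the almost sure representation theorem, we may therefore realize the exponential samples so that they form a regular sequence almost surely. See [17] for both theorems.

In this section a regular sequence is fixed, and constants may depend on it. By (7),

$$\mu_n((b,\infty))\le Ke^{-b/4},\qquad \mu_n((0,b])\le Kb^{1/4},\qquad \kappa n^{-4}\le b_j\le K\log n.\tag{8}$$

Put $m(b)=(1+b+|\log b|)^{1/\gamma}$. Every power of $m$ has bounded $\mu_n$-integral, and $\max_jm(b_j)=o(L)$.

**Lemma 3** *There is a maximizer $v$ of (4) with $Q=0$ and the following properties.*

(1) *$v_j=f_n(b_j)$ for a continuous nondecreasing function $f_n$ on $(0,\infty)$ with $|f_n|\le Km$.*

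(2) *$\mathsf P(|U|>u)\le K\exp(-\kappa u^\gamma)$ for $0\le u\le3L$.*

**Proof.** Let $j^*$ be the column attaining $U$, which is unique almost surely. Differentiate (4) at a maximizer. Since $n\,dF_n=(1-F_n)\,dH_n$ on $\{F_n<1\}$, we obtain

$$\frac{b_j}r=n\,\mathsf E[e^{-tw_{1j}};\,j^*=j]=T(v_j),\qquad T(y):=\int_{\{F_n<1\}}e^{-tx}S(x-y)\,dH_n(x).\tag{9}$$

As $T$ is nondecreasing, the $v_j$ are ordered like the $b_j$. The ratio in (4) is unchanged when a constant is added to all $v_j$, so we first normalize by $A(0)=1$.

*Upper bound on $v_j$.* We have $r\ge1/2$ by (5), and $S(x-v_j)\ge e^{-1}$ for $x\le v_j$. Hence (9) gives $H_n(\min\{v_j,n^\varepsilon\})\le Kb_j$. Since $b_j\le K\log n$, it follows that $v_j<n^\varepsilon$ and

$$H_n(v_j)\le Kb_j,\qquad v_j\le K(1+b_j)^{1/\gamma}.\tag{10}$$

Also $\mathsf Ee^{-tU}\ge \mathsf P(U\le0)=1-e^{-1}$, so $r\le K$.

*Tails of $U$.* The numbers $H_n(v_j)$ have average $1$ and bounded mean square. By the Cauchy–Schwarz inequality, at least $\kappa n$ of them are at least $1/2$. For these, $v_j\ge-K_0$ with a constant $K_0$. Thus

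$$S(u)\le\exp\bigl(-\kappa H_n(u-K_0)\bigr)\qquad(u\in\mathbb R).\tag{11}$$

For $u>0$, (8) and (10) give

$$\mathsf P(U\le-u)\le A(-u)\le H_n(-u/2)+\frac Kn\sum_{j:\,v_j>u/2}b_j\le K\exp(-\kappa u^\gamma).$$

So the bound in (2) holds for $0\le u\le n^\varepsilon$.

*Lower bound on $v_j$.* Let $-n^\varepsilon\le y\le-2K_0$. The part $x\le y/2$ of the integral $T(y)$ is at most $Ke^{\gamma y/4}$. For $x>y/2$ we have

$$H_n(x-y-K_0)\ge\tfrac12H_n(x)+\tfrac12H_n(|y|/2-K_0).$$

Moreover $\int e^{-tx-\kappa H_n(x)/2}\,dH_n(x)\le K$. With (11), these bounds give $T(y)\le K\exp(-\kappa|y|^\gamma)$.

Now $b_j\le KT(v_j)$ and $b_j\ge\kappa n^{-4}$. This first excludes $v_j\le-n^\varepsilon$, and then yields

$$v_j\ge-K\bigl(1+\log_+(1/b_j)\bigr)^{1/\gamma}.\tag{12}$$

By (6) and the tail bounds, $Q=O(1)$, so $\mathsf Ee^{-tU}=1+O(t)$. A bounded shift of $v$ therefore makes $Q=0$. It changes only the constants in the bounds on $v_j$ and in (2). To obtain $f_n$, interpolate the points $(b_j,v_j)$ continuously and monotonically, and clip the result between the two nondecreasing bounds on $v_j$ in (10) and (12). //

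Write $\tilde U$ for $U$ clipped to $[-L,L]$. By Lemma 3, each moment of $\tilde U$ is bounded. Since $Q_L=\mathsf E(1-e^{-t\tilde U})/t$ and $Q=0$, inequality (6) gives

$$\mathsf E\tilde U-\tfrac t2\,\mathsf E\tilde U^2=O(1/n).\tag{13}$$

**Lemma 4** (1) *Equation (1) has exactly one solution $V$ with all moments finite. The function $G(x)=\mathsf EH(x+V)$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$. Its inverse $f$ satisfies $|f|\le Km$, and $f(B)$ has the law of $V$.*

(2) *If $\mathsf EV=0$, then $f_n\to f$ pointwise and $U\Rightarrow V$.*

**Proof.** Write $G_Y(x)=\mathsf EH(x+Y)$. Call $(Y,Y')$ a *solution pair* if both variables have all moments finite and

$$\mathsf P(Y>x)=e^{-G_{Y'}(x)},\qquad \mathsf P(Y'>x)=e^{-G_Y(x)}.$$

The first equation shows that $Y$ is unbounded above. By (H1), $G_Y$ is then a continuous increasing bijection onto $(0,\infty)$. The second equation gives the same for $G_{Y'}$.

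*Existence of a pair.* By Helly's theorem, every subsequence has a further subsequence along which $f_n$ converges pointwise to some $\hat f$. Put $\hat V=\hat f(B)$. By Lemma 3 and (8), $A(u)\to G_{\hat V}(u)$. So $S$ converges uniformly to $\hat S=\exp(-G_{\hat V})$. This is the survival function of a variable $\hat U$ with all moments finite, and $\mathsf E\hat U=0$ by (13). Also $r\to1$, since $\mathsf Ee^{-tU}=1$ and $t\max_j|v_j|\to0$.

Let $b$ be a continuity point of $\hat f$, and choose indices with $b_j\to b$. Then $v_j\to\hat f(b)$, and we can pass to the limit in (9). Indeed, the part $x>2L$ of the integral is at most $nS(L)=o(1)$. On $x\le2L$, both tails of the integral are uniformly small by (H1), (H2) and Lemma 3(2). On bounded intervals, $dH_n$ converges weakly to $dH$. Hence

$$b=\int\hat S(x-\hat f(b))\,dH(x)=G_{\hat U}(\hat f(b)).$$

By monotonicity, $\hat f=G_{\hat U}^{-1}$ everywhere. Thus $(\hat U,\hat V)$ is a solution pair.

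*Uniqueness up to shifts.* Let $(Y_k,Y_k')$, $k=1,2$, be solution pairs, and put $\varphi_k=G_{Y_k'}^{-1}$ and $\psi_k=G_{Y_k}^{-1}$. Then $\varphi_k(B)$ and $\psi_k(B)$ have the laws of $Y_k$ and $Y_k'$. Take an independent copy $B'$ of $B$, and set $W_k=\varphi_k(B)+\psi_k(B')$. The equations become

$$\mathsf E[H(W_k)\mid B]=B,\qquad \mathsf E[H(W_k)\mid B']=B'.$$

Since $W_1-W_2$ is a function of $B$ plus a function of $B'$, we get
$$\mathsf E\bigl[(H(W_1)-H(W_2))(W_1-W_2)\bigr]=0.$$
By (H1) and continuity, $\varphi_1(b)+\psi_1(b')=\varphi_2(b)+\psi_2(b')$ whenever $H(\varphi_1(b)+\psi_1(b'))>0$. For each $b$ this condition holds for all large $b'$, and vice versa. Hence $\varphi_2=\varphi_1+a$ and $\psi_2=\psi_1-a$ for a constant $a$.

Apply this to $(\hat U,\hat V)$ and $(\hat V,\hat U)$. It follows that exactly one of the pairs $(\hat U+a,\hat V-a)$ consists of two equal laws, which proves (1). If $\mathsf EV=0$, then $a=0$ because $\mathsf E\hat U=0$. All subsequential limits then coincide, which proves (2). //

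For a measurable function $\varphi$ such that $\varphi(B)$ has all moments finite, define

$$\Phi(\varphi)=\mathsf E[B\varphi(B)]+\int_{\mathbb R}\Bigl(e^{-\mathsf EH(u+\varphi(B))}-1_{u<0}\Bigr)du.$$

The integral converges absolutely by (H1).

**Lemma 5** *We have $\Phi(\varphi)\le\Phi(f)=\mathsf E[(1+B)f(B)]=\beta$.*

**Proof.** Take a Poisson process of points $(x_k,B_k)$ with intensity $dH\otimes\mu$. The integral in $\Phi(\varphi)$ is the mean of $\min_k(x_k-\varphi(B_k))$.

For $\varphi=f$, this minimum has the law of $V$ and is attained at a unique point $(x_*,B_*)$. By the Mecke formula, this point has law
$$\mathsf P(V>x-f(b))\,dH(x)\,\mu(db).$$
Its two marginals are $\mathsf P(W>x)\,dH(x)$ and $G(f(b))\,\mu(db)=b\,\mu(db)$. Therefore

$$\Phi(\varphi)\le \mathsf E\varphi(B_*)+\mathsf E[x_*-\varphi(B_*)]=\mathsf Ex_*=\beta,$$

with equality when $\varphi=f$. //

## 5 Analysis of the fluctuations

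Adding $a$ to every cost adds $a/2$ to $V$ and $a$ to $\beta$. It leaves $Z-n\beta$ and $\sigma^2$ unchanged, and preserves (H1) and (H2) with adjusted constants. So, through the proof of Theorem 8, we assume $\mathsf EV=0$ and write $V=f(B)$. Put

$$G_1(x)=\int_{-\infty}^xG(y)\,dy=\int_{\mathbb R}e^{-G(u)}H(u+x)\,du,$$

$$g(b)=bf(b)-G_1(f(b))=\int_0^bf(y)\,dy,\qquad \Theta=\mathsf E[(B-1)V^2].$$

By Lemma 2,

$$\mathcal L_n(s):=\mathsf Ee^{-s(Z-n\beta)/\sqrt n}=\mathsf Ee^{-s(\Gamma-n\beta)/\sqrt n}.$$

We bound this from below using the maximizer of (4), and from above using a trial vector.

**Lemma 6** *$\liminf_n\mathcal L_n(s)\ge\exp\bigl(s^2(\operatorname{Var}g(B)-\Theta)/2\bigr)$.*

**Proof.** Fix a regular sequence and the maximizers of Lemma 3. Since $Q=0$, we have $\Gamma=\sum_jb_j(e^{tv_j}-1)/t$. Expand the exponential, add (13), and use Lemma 4(2) for the second moments. This gives

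$$\frac\Gamma n=\int bf_n(b)\,d\mu_n+\int_{-L}^L\bigl(S(u)-1_{u<0}\bigr)du+\frac t2\Theta+o(t).\tag{14}$$

Put $\bar A(u)=\mathsf EH(u+f_n(B))$. Convexity of the exponential gives
$$S\le e^{-\bar A}+S\cdot(\bar A-A).$$
On $[-L,L]$, replacing $H_n$ by $H$ changes $A$ by $O(n^{-1/2-\varepsilon})$. Also $|f_n|\le Km$ implies $\bar A(-u)\le K\exp(-\kappa u^\gamma)$ for $u>0$, so $\int_{-\infty}^{-L}\bar A=o(t)$. Thus (14) and Lemma 5 give

$$\frac\Gamma n\le\beta+\int k_n\,d(\mu_n-\mu)+\frac t2\Theta+o(t),\tag{15}$$

where

$$k_n(b)=bf_n(b)-\int_{-L}^LS(u)H(u+f_n(b))\,du.$$

By Lemmas 3 and 4, $k_n\to g$ pointwise. The integral in $k_n$ is nondecreasing in $b$ and at most $K(1+|f_n(b)|)^{1+1/\gamma}$. Hence the size and total variation of $k_n$ on $[b,2b]$ are at most $Km(b)^K$, uniformly in $n$. Integration by parts now gives

$$\sqrt n\int k_n\,d(\mu_n-\mu)=-\int\alpha_n\,dk_n\ \longrightarrow\ \xi:=-\int\alpha\,dg.$$

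Here the Helly–Bray theorem applies on compact subintervals of $(0,\infty)$, and (7), summed over dyadic intervals, controls the rest. By (15),

$$\limsup_n\,(\Gamma-n\beta)/\sqrt n\le\xi+s\Theta/2.$$

The same integration by parts shows that $\sqrt n\int g\,d(\mu_n-\mu)\to\xi$. For exponential samples, $\xi$ is therefore $\mathcal N(0,\operatorname{Var}g(B))$ by the classical central limit theorem. Fatou's lemma completes the proof. //

**Lemma 7** *$\limsup_n\mathcal L_n(s)\le\exp\bigl(s^2(\operatorname{Var}g(B)-\Theta)/2\bigr)$.*

**Proof.** Let $\tilde f$ be $f$ clipped to $[-L/2,L/2]$, and use $v_j=\tilde f(b_j)$ in (4). Denote the numerator there by $N$. Then $r\ge N/(1-tQ)\ge N(1+tQ)$. Define

$$\theta_n(b)=b\,\frac{e^{t\tilde f(b)}-1}t,$$

$$\chi_n(b)=\int_{-L}^Le^{-tu}\Bigl[e^{-G(u)}\bigl(1+G(u)-H_n(u+\tilde f(b))\bigr)-1_{u<0}\Bigr]du.$$

The inequality $e^{-A}\ge e^{-G}(1+G-A)$ and (6) give $nQ\ge\sum_j\chi_n(b_j)-1$. Consequently

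$$\frac{\Gamma-n\beta}{\sqrt n}\ge Y_n+NY_n',\qquad Y_n=\frac{\sum_j\theta_n(b_j)-n\beta}{\sqrt n},\quad Y_n'=\frac{\sum_j\chi_n(b_j)-1}{\sqrt n}.$$

Since $|f|\le Km$, we have $\mathsf P(|V|>x)\le K\exp(-\kappa x^\gamma)$. Together with (H2), this shows that $\mathsf EH_n(u+\tilde f(B))=G(u)+O(n^{-1/2-\varepsilon})$ uniformly on $[-L,L]$. Using $\mathsf EV=0$ and $\mathsf E[BV]=\beta$, we obtain

$$\mathsf E\theta_n(B)=\beta+\tfrac t2\mathsf E[BV^2]+o(t),\qquad \mathsf E\chi_n(B)=-\tfrac t2\mathsf EV^2+o(t).$$

Moreover,

$$|\theta_n(b)|+|\chi_n(b)|\le K(1+b)(1+|\tilde f(b)|)^{1+1/\gamma}.\tag{16}$$

By dominated convergence, $\theta_n+\chi_n$ tends in $L^2(\mu)$ to $g$ plus a constant. Since $N\to1$ in probability and $Y_n'$ is tight,

$$Y_n+NY_n'\Rightarrow\mathcal N\bigl(s\Theta/2,\operatorname{Var}g(B)\bigr).$$

It remains to pass to expectations. The right side of (16) is at most $Km(b)^K$, and also at most $K(1+b)L^{1+1/\gamma}$. Apply $e^y\le1+y+y^2e^{|y|}$ to each centered summand. It follows that $\mathsf Ee^{aY_n}$ and $\mathsf Ee^{aY_n'}$ stay bounded as $n\to\infty$, for every fixed real $a$.

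On $\{\bar b\le2\}$ we have $0\le N\le3$, so $e^{-s(Y_n+NY'_n)}$ is uniformly integrable on this event. On $\{\bar b>2\}$ we use $\Gamma\ge-Kn\bar b$, which follows from (5). This event contributes at most $\mathsf E[e^{K\sqrt n\,\bar b};\,\bar b>2]$, which tends to $0$ by Chernoff's bound. //

**Theorem 8** *Under* (H1) *and* (H2), *$(Z-n\beta)/\sqrt n\Rightarrow\mathcal N(0,\sigma^2)$, where $\beta$ and $\sigma^2$ are given by (2). Moreover $\sigma^2>0$.*

**Proof.** We first identify the variance. The identity $\mathsf E\varphi(B)=\varphi(0)+\mathsf E\varphi'(B)$ gives $\mathsf Eg(B)=0$ and

$$\mathsf Eg(B)^2=2\mathsf E[g(B)V]=2\mathsf E[BV^2]-2\mathsf E[VG_1(V)].$$

Let $G_2(x)=\int_{-\infty}^xG_1$. Integration by parts gives
$$x^2G(x)-2xG_1(x)+2G_2(x)=\int_{-\infty}^xy^2\,dG(y).$$
Substitute $x=V$ and take means. Since $G(V)=B$ and $V$ has law $e^{-G}dG$, we get

$$\mathsf E[BV^2]-2\mathsf E[VG_1(V)]+2\mathsf EG_2(V)=\mathsf EV^2.$$

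Hence $\operatorname{Var}g(B)-\Theta=2\mathsf EV^2-2\mathsf EG_2(V)$, which equals $\sigma^2$ by Fubini's theorem.

Lemmas 6 and 7 now give $\mathcal L_n(s)\to e^{s^2\sigma^2/2}$ for every $s>0$, and log-convexity gives $\sigma^2\ge0$. Tilt the law of $(Z-n\beta)/\sqrt n$ by the factor $e^{-x}$. The Laplace transforms of the tilted laws converge near $0$, so these laws converge to $\mathcal N(-\sigma^2,\sigma^2)$. Undoing the tilt gives vague convergence to $\mathcal N(0,\sigma^2)$. The limit has total mass $1$, so the convergence is weak.

Suppose finally that $\sigma=0$, so that $(Z-n\beta)/\sqrt n\to0$ in probability. Choose $a_1<a_2$ with $H(a_1)=1/8$ and $H(a_2)=1/4$. With probability tending to $1$, at most $n/3$ of all the costs are at most $a_2$. The negative parts of all the costs have a sum of mean $O(n)$, and $Z/n\to\beta$ in probability. So for a large constant $a_3>a_2$, with probability at least $3/4$, the optimal assignment has at least $n/3$ costs in $(a_2,a_3]$.

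Modify each cost $w\le a_3$ independently as follows. With probability $n^{-1/2}$, replace it by $\min\{w,w'\}$, where $w'$ is a fresh cost conditioned to be at most $a_3$. Each cost in $(a_2,a_3]$ then falls below $a_1$ with probability at least $\kappa n^{-1/2}$. Thus the new optimal value satisfies $Z'\le Z-\kappa\sqrt n$ with probability at least $1/2$.

On the other hand, the likelihood ratio for one cost differs from $1$ by at most $n^{-1/2}1_{w\le a_3}$. The likelihood ratio for the whole matrix therefore has second moment at most $(1+F_n(a_3)/n)^{n^2}=O(1)$. By the Cauchy–Schwarz inequality, $(Z'-n\beta)/\sqrt n\to0$ in probability as well. This is a contradiction. //

We now return to **FAP** under (A1) and (A2). For fixed real $\lambda$, take $w_{ij}=n^{1/q}c_{ij}-\lambda d_{ij}$. The optimal value for these costs is

$$Z_n(\lambda)=n^{1/q}z(n^{-1/q}\lambda).$$

Write $\beta(\lambda)$, $\sigma^2(\lambda)$ and $W_\lambda$ for the quantities attached to $H_\lambda$. We take $W_\lambda$ independent of $d$.

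**Lemma 9** *These costs satisfy* (H1) *and* (H2) *with $H=H_\lambda$. The function $\beta$ is concave and differentiable, with*
$$\beta'(\lambda)=-\mathsf E\bigl[d\,(W_\lambda+\lambda d)_+^q\bigr]<0.$$
*It has a unique zero $\lambda_0$, and $\lambda_0>0$.*

**Proof.** Condition (H1) holds for small $\gamma$, by (A2) and the bound $y_+^q\le Ke^{\gamma y}$. By (A1), $|\mathsf P(c\le y)-y^q|\le Ky^{q+\eta}$ for all $y\ge0$. Hence

$$|nF_n(x)-H_\lambda(x)|\le Kn^{-\eta/q}\,\mathsf E(x+\lambda d)_+^{q+\eta}.$$

Since $\eta/q>1/2$, (H2) holds for small $\varepsilon$. Theorem 8 gives $Z_n(\lambda)/n\to\beta(\lambda)$ in probability, so $\beta$ is concave.

Fix $\lambda$ and its function $f$. Take a Poisson process of points $(y_k,d_k,B_k)$ with intensity $qy^{q-1}dy\otimes\operatorname{law}(d)\otimes\mu$ on $y>0$. For each $\lambda'$, the points $y_k-\lambda'd_k$ have intensity $dH_{\lambda'}$. So Lemma 5 gives

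$$\beta(\lambda')\ge \mathsf E[Bf(B)]+\mathsf E\min_k\bigl(y_k-\lambda'd_k-f(B_k)\bigr),$$

with equality at $\lambda'=\lambda$.

The minimum is concave in $\lambda'$ and has finite mean. Almost surely, only finitely many points compete for it near $\lambda$, and the minimizer $k^*$ at $\lambda$ is unique. By monotone convergence of difference quotients, the right side has derivative $-\mathsf Ed_{k^*}$ at $\lambda$. The Mecke formula gives $\mathsf Ed_{k^*}=\mathsf E[d(W_\lambda+\lambda d)_+^q]$.

A concave function touched from below by a differentiable function has the same derivative at the point of contact. This proves the formula for $\beta'$. Finally, $\beta(0)>0$ by (2), and a strictly decreasing concave function tends to $-\infty$. //

**Theorem 10** *Assume* (A1) *and* (A2), *and put $\delta=-\beta'(\lambda_0)$. Then*

$$\sqrt n\,\bigl(n^{1/q}\lambda^*-\lambda_0\bigr)\Rightarrow\mathcal N\bigl(0,\sigma^2(\lambda_0)/\delta^2\bigr),$$

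*and the limiting variance is positive. Moreover, an optimal assignment $X^*$ satisfies $n^{-1}\sum_{X^*}d_{ij}\to\delta$ in probability.*

**Proof.** By the Observation, $\lambda_n=n^{1/q}\lambda^*$ is the zero of $Z_n$. Fix $a>0$. With probability tending to $1$, we have $Z_n(\lambda_0-a)>0>Z_n(\lambda_0+a)$, and so $|\lambda_n-\lambda_0|<a$.

All supergradients of $Z_n/n$ on $[\lambda_0-a,\lambda_0+a]$ lie between its chord slopes over $[\lambda_0-2a,\lambda_0-a]$ and $[\lambda_0+a,\lambda_0+2a]$. These converge in probability to the corresponding slopes of $\beta$, which tend to $-\delta$ as $a\downarrow0$. This proves the claim about $X^*$. It also shows that

$$Z_n(\lambda_0)=n(\lambda_n-\lambda_0)\,\delta_n,$$

where $\delta_n\to\delta$ in probability. Since $\beta(\lambda_0)=0$, Theorem 8 applied to $Z_n(\lambda_0)$ completes the proof. //

We close this section with two examples.

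*Constant denominators.* Let $d\equiv1$. Then $H_\lambda$ is a translate of $x_+^q$, and Theorem 10 is a central limit theorem for the linear problem in every pseudo-dimension. For $H(x)=x_+$, the solution of (1) is the logistic law, and $\mathsf P(W>x)=\sum_{k\ge1}(kx-1)e^{-kx}$ for $x>0$ [2]. Formula (2) gives

$$\beta=\int_0^\infty x\,\mathsf P(W>x)\,dx=\zeta(2),\qquad \sigma^2=4\zeta(2)-\int_0^\infty x^2\,\mathsf P(W>x)\,dx=4\zeta(2)-4\zeta(3).$$

These agree with the constants of [2, 10, 19].

*Uniform weights.* Let $c$ and $d$ both be uniform on $(0,1)$. Then $\lambda^*$ is asymptotically normal around $\lambda_0/n$, on the scale $n^{-3/2}$, and

$$2.93<\sqrt{144+8\pi^2}-12\le\lambda_0\le\pi^2/3.$$

The upper bound follows from concavity, since $\beta(0)=\zeta(2)$ and $\beta'(0)=-1/2$.

For the lower bound, let $f^\circ$ and $W^\circ$ belong to $H^\circ(x)=(x+\lambda/2)_+$. Use $f^\circ$ in Lemma 5 for $H_\lambda$, and bound the exponential by its tangent. This gives

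$$\beta(\lambda)\ge\zeta(2)-\frac\lambda2-\int(H_\lambda-H^\circ)(x)\,\mathsf P(W^\circ>x)\,dx=\zeta(2)-\frac\lambda2-\frac{\lambda^2}{48}.$$

The equality holds because $H_\lambda-H^\circ$ has integral $\lambda^2/24$, and both this function and the law of $W^\circ$ are symmetric about $-\lambda/2$.

## 6 Conclusion

Under (A1) and (A2), the optimal ratio on the complete bipartite graph is $\lambda_0n^{-1/q}$ up to a Gaussian error of order $n^{-1/q-1/2}$. Thus a search interval of this order, chosen before the weights are seen, contains $\lambda^*$ with any prescribed probability below $1$. No interval of smaller order does so.

The proof of Lemma 2 uses independence only between rows, so the same identity holds when the costs within a row are dependent. We have not treated such models, heavy-tailed denominators, or the rate of convergence to the normal law.
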